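# A Polynomial Algorithm for Production-Transportation Problems with a Fixed Number of Factories and Almost Every Concave $C^2$ Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the production-transportation problem with a fixed number of factories and any number of warehouses and terminals. The production cost is a fixed function on a box, accessed through an evaluation oracle; all other data are rational and form the input. We prove that for almost every concave cost of class $C^2$, in the sense of prevalence, a deterministic branch-and-bound algorithm solves *every* instance exactly in polynomial time. The same holds for concave minimization of fixed rank over arbitrary rational polytopes. The smoothness class cannot be raised: with two factories, every non-affine concave $C^3$ cost of one variable gives a problem that is NP-hard under reductions using the same oracle. The proof is probabilistic and does not exhibit an explicit easy cost.

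**Key words:** Global optimization, production-transportation problem, low-rank concave minimization, branch-and-bound, prevalence, polynomial algorithm.

## 1. Introduction

Consider a firm that serves $n$ terminals from $p$ factories and $m-p$ warehouses. Demands, stocks and freight rates change from one planning period to the next, while the factories and their production cost stay the same. In each period the firm looks for the cheapest plan of production and shipment. When production enjoys economies of scale, this is a concave minimization problem in which only $p$ variables are nonlinear. A basic question is whether it can be solved exactly in polynomial time for fixed $p$.

Without warehouses, Tuy *et al.* [19] gave a strongly polynomial algorithm. Kuno and Utsunomiya [16] admitted warehouses and solved the case $p=2$ in pseudo-polynomial time, by visiting all break points of the optimal transportation cost (see also [15]). Zadeh's networks [21] show that these can be exponentially many. Over general polytopes, one concave quadratic term already makes minimization NP-hard [18]. For networks with a fixed number of concave arcs, Del Pia [5] records the complexity as unknown.

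Two kinds of positive results are available for fixed rank. Approximation schemes [9, 20] take time polynomial in $1/\varepsilon$. Smoothed analyses [1, 3, 14] fix an instance, perturb it at random, and bound the resulting running time in probability or expectation. Neither gives a cost function for which all instances are easy.

In this paper we fix the cost first and let the instance be chosen with full knowledge of it. We show that **almost every concave $C^2$ cost of a fixed number of variables admits an exact algorithm that is polynomial in the worst case** (Theorem 4.3). As in [16], the cost is available through evaluations. "Almost every" refers to prevalence [4, 12], the translation-invariant extension of "Lebesgue almost every" to Banach spaces. Without concavity, the algorithm finds an $\varepsilon$-optimal solution in time polynomial in the input length and $\log(1/\varepsilon)$.

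The reason is that an instance can delay branch-and-bound only if its transportation cost cancels the production cost in many places. A typical $C^2$ function has independent detail at every scale, and a short input can cancel little of it. Smoother functions lack this protection. For two factories, every non-affine concave cost in $C^3[0,1]$ is NP-hard, under reductions that may evaluate it (Corollary 5.4).

Several ingredients are borrowed. The algorithm is a standard rectangular branch-and-bound method [11], and its analysis amounts to controlling the cluster effect [7]. The bound on near ties adapts the exponential-shift argument of Miller *et al.* [17]. Making one random object serve all inputs is familiar from random oracles [2]. The hardness proof uses the form of Zadeh's networks given by Disser and Skutella [6].

Section 2 reduces the problem to minimization over a cube. Section 3 bounds the size of the nearly optimal region, simultaneously for all instances. Section 4 gives the algorithm and the main theorem. Section 5 shows why smoother costs behave differently, and Section 6 contains some final remarks.

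## 2. Reduction to Minimization over a Cube

The production-transportation problem is

$$
(\mathrm{PT})\quad\left|\begin{array}{ll}
\text{minimize} & \sum_{i,j}c_{ij}x_{ij}+g(y)\\
\text{subject to} & \sum_j x_{ij}=y_i,\quad 0\le y_i\le a_i,\qquad i=1,\dots,p,\\
&\sum_j x_{ij}=a_i,\qquad i=p+1,\dots,m,\\
&\sum_i x_{ij}=b_j,\qquad j=1,\dots,n,\\
&x\ge0 .
\end{array}\right.
$$

The data $a,b,c$ are rational, some routes may be prohibited, and we assume feasibility. Let $k$ be the number of outputs on which $g$ depends, and from now on let $y$ denote these outputs. In general $k=p$. By the *two-factory problem* we mean the form used in [16], where $p=2$ and the cost is a function of the first output, so that $k=1$.

We choose units so that $y$ lies in $I=[0,1]^k$. Any other fixed rational box would serve equally well. Integer data of large magnitude thus become rational data with large denominators.

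Let $P\subset I\times\mathbb R$ be the set of pairs $(y,z)$ arising from feasible solutions, where $z=\sum c_{ij}x_{ij}$. Then (PT) reduces to the master problem

$$
(\mathrm{MP})\qquad F^*=\min\{z+g(y)\mid (y,z)\in P\}.
$$

We use only two properties of $P$. Let an instance be a binary string of length $L\ge1$, padded if necessary.

- **(A1)** $P$ is a nonempty polytope. Each coordinate of a vertex is a fraction whose numerator and denominator are at most $2^L$ in absolute value.
- **(A2)** Given a rational box $Q$, one can in polynomial time minimize a rational linear function over $P\cap(Q\times\mathbb R)$, or report that this set is empty.

A family of instances satisfying (A1) and (A2) will be called a *class of rank $k$*. By linear programming, (PT) is such a class. So is the problem of minimizing $c^{\mathsf T}x+g(Ax+a)$ over an explicitly given rational polytope that $x\mapsto Ax+a$ maps into $I$.

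Given a rational point $y$ and an integer $t\ge 0$, the *oracle* for $g$ returns a multiple of $2^{-t}$ within $2^{-t}$ of $g(y)$. The call is charged $t+1$ steps. An algorithm must work for all admissible answers.

Let $C^r(I)$, $r\ge2$, carry the norm $\|g\|$ given by the largest absolute value of a partial derivative of order at most $r$. A Borel set $\mathcal G\subset C^r(I)$ is *prevalent* if there is a random function $h\in C^r(I)$ such that

$$
\Pr(g_0+h\in\mathcal G)=1\qquad\text{for every }g_0\in C^r(I).
$$

A property holds for *almost every* $g$ if it holds on a prevalent set. Prevalent sets are dense and closed under countable intersection. In finite dimension they are the Borel sets of full Lebesgue measure [4, 12]. The increasing concave functions have nonempty interior in $C^r(I)$, so it is meaningful to speak of almost every such function.

A *cube of level $t$* is a set $Q=2^{-t}(\iota+I)$ with index $\iota\in\{0,\dots,2^t-1\}^k$. We write

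$$
F_Q=\min\{z+g(y)\mid (y,z)\in P,\ y\in Q\},
$$

with $F_Q=+\infty$ if the set is empty. Constants in $O(\cdot)$ may depend on $k$, $r$ and the exponent $\alpha$ introduced in Section 3.

**LEMMA 2.1.** *For $g\in C^r(I)$ there is a positive integer $K=O(1+\|g\|)$ with the following property. Put $\varepsilon_t=K2^{-rt}$. For each cube $Q$ of level $t$, we can compute a rational polynomial $g_Q$ of degree at most $r-1$ with $|g-g_Q|\le\varepsilon_t/2$ on $Q$. This takes $O(1)$ oracle calls and time polynomial in $t$.*

*Proof.* Evaluate $g$ to accuracy $2^{-rt}$ at the points $2^{-t}(\iota+\beta/(r-1))$, where $\beta$ runs over the nonnegative integer vectors with sum at most $r-1$. These values determine a unique interpolating polynomial $g_Q$ of degree at most $r-1$. By scaling, the norm $\Lambda$ of the interpolation operator on $Q$ depends only on $k$ and $r$.

The Taylor polynomial of degree $r-1$ at a corner of $Q$ differs from $g$ on $Q$ by at most some $R=O(\|g\|2^{-rt})$. Interpolation reproduces this polynomial. Hence $|g-g_Q|\le R+\Lambda(R+2^{-rt})$. □

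For $r=2$ the polynomial $g_Q$ is affine, so $z+g_Q(y)$ can be minimized over $P\cap(Q\times\mathbb R)$ by (A2).

## 3. Characterization of the Nearly Optimal Region

Throughout this section we fix a class of rank $k$, a number $0<\sigma\le1$ and an integer $\alpha\ge3$.

### 3.1. A perturbation at all scales

Fix a $C^\infty$ function $\varphi$ on $\mathbb R^k$ that equals $1$ on $I$ and vanishes outside $(-1,2)^k$. For $Q=2^{-t}(\iota+I)$ put $\varphi_Q(y)=\varphi(2^ty-\iota)$. Attach to the cubes independent random variables $\xi_Q$ with density $\frac12e^{-|x|}$, and define

$$
h=\sum_{t\ge0}\eta_t\sum_{Q\text{ of level }t}\xi_Q\varphi_Q,
\qquad \eta_t=\sigma(t+1)^{-\alpha}2^{-rt}. \tag{3.1}
$$

**LEMMA 3.1.** *Almost surely the series (3.1) converges in $C^r(I)$, and its derivatives of order $r$ have modulus of continuity $O(\log^{2-\alpha}(1/\delta))$ as $\delta\to0$, with a random constant. Moreover, $\mathbb E\|h\|=O(\sigma)$.*

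*Proof.* Let $M_t$ be the largest $|\xi_Q|$ on level $t$. Since $\Pr(M_t>x)\le2^{kt}e^{-x}$, we have $\mathbb EM_t=O(t+1)$. By the Borel–Cantelli lemma, also $M_t=O(t+1)$ almost surely.

A point lies in the supports of at most $4^k$ functions $\varphi_Q$ of one level. Hence the term of level $t$ has norm $O(\sigma(t+1)^{-\alpha}M_t)$. The expectations of these norms sum to $O(\sigma)$, which proves convergence and the last assertion.

The derivatives of order $r+1$ of that term satisfy the same bound multiplied by $2^t$. The modulus of continuity is therefore at most a constant times

$$
\sum_{t\ge0}(t+1)^{1-\alpha}\min\{1,2^t\delta\}.
$$

Splitting the sum at $t=\frac12\log_2(1/\delta)$ gives the stated bound. □

**LEMMA 3.2.** *Let $X_i=v_i+\xi_i$, $i=1,\dots,N$, where the $v_i$ are real constants and the $\xi_i$ are independent with density $\frac12e^{-|x|}$. For every integer $\nu\ge1$, the probability that more than $\nu$ of the $X_i$ are at most $1+\min_jX_j$ is at most $2^{-\nu/2}$.*

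*Proof.* We may assume $N>\nu$. Condition on the index set $S$ of the $\nu$ smallest values and on all the other values. Let $T$ be the least of the latter. The variables $X_i$, $i\in S$, are then independent, each conditioned on $X_i<T$.

Shifting the argument by one changes the density by a factor of at most $e$. Hence $\Pr(X_i<T-1\mid X_i<T)\ge1/e$. The event in question requires $X_i\ge T-1$ for all $i\in S$, so its probability is at most $(1-1/e)^\nu\le2^{-\nu/2}$. □

The bound is independent of $N$ and exponentially small in $\nu$. This will let us sum over all instances.

### 3.2. Regular costs

Let $\kappa$ be a positive integer. We call $g$ *$\kappa$-regular* if, for all $L$, every instance of length $L$ has the following two properties.

- **(R1)** For each $t\ge0$, at most $\kappa(L+t)$ cubes of level $t$ satisfy $F_Q\le F^*+\eta_t$.
- **(R2)** If $(y,z)$ and $(y',z')$ are vertices of $P$ with $y\ne y'$, their objective values differ by at least $\sigma2^{-\kappa L}$.

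**PROPOSITION 3.3.** *Let $g_0\in C^r(I)$ and let $d\ge1$ be an integer. With probability at least $1-2^{-d}$, the function $g=g_0+h$ is $\kappa$-regular, where $\kappa=O(d)$ does not depend on $g_0$ or $\sigma$.*

*Proof.* Fix an instance and a level $t$. Give each cube the colour $\iota\bmod2$, so that there are $2^k$ colours. If $Q\ne Q'$ have the same colour, then $\varphi_Q=1$ on $Q$ and $\varphi_Q=0$ on $Q'$.

Fix a colour, and condition on all coefficients except those of this level and colour. For the cubes of this colour with $F_Q<\infty$, we then have

$$
F_Q=v_Q+\eta_t\xi_Q,
$$

where the $v_Q$ are constants. If $F_Q\le F^*+\eta_t$, then $F_Q$ is also within $\eta_t$ of the least value of its colour. By Lemma 3.2, the probability that level $t$ has more than $2^k\nu$ such cubes in total is at most $2^{k-\nu/2}$.

Take $\nu=2(k+2L+t+d+2)$. There are at most $2^L$ instances of length $L$. The probability of a failure for some instance and level is therefore at most

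$$
\sum_{L\ge1}\sum_{t\ge0}2^L\,2^{-2L-t-d-2}=2^{-d-1}.
$$

Outside this event, (R1) holds with $\kappa=2^{k+1}(k+d+4)$.

For (R2), note that at most $2^{4L}$ fractions are allowed by (A1). Hence there are at most $2^{8(k+1)L}$ possible pairs $(y,z),(y',z')$. Fix one with $y\ne y'$, and put $t=2L+1$. Then $\|y-y'\|_\infty\ge4^{-L}=2\cdot2^{-t}$. A cube $Q$ of level $t$ containing $y$ thus has $\varphi_Q(y)=1$ and $\varphi_Q(y')=0$.

Given all other coefficients, the difference of the two objective values is a constant plus $\eta_t\xi_Q$. Its absolute value is less than $\zeta$ with probability at most $\zeta/\eta_t$. Choose

$$
\zeta=\eta_{2L+1}\,2^{-8(k+1)L-L-d-1}.
$$

Summing over all pairs and all $L$ gives failure probability at most $2^{-d-1}$. Finally, $\eta_{2L+1}\ge\sigma2^{-(2\alpha+3r)L}$, so $\zeta\ge\sigma2^{-\kappa L}$ for some $\kappa=O(d)$. □

**COROLLARY 3.4.** *Almost every $g\in C^r(I)$ is $\kappa$-regular for some $\kappa$.*

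*Proof.* The quantities $F^*$, $g(y)$ and the finite $F_Q$ depend continuously on $g$, and regularity imposes countably many conditions on them. The set in question is therefore Borel. Let $d\to\infty$ in Proposition 3.3. □

## 4. Solution Method for the Problem

### 4.1. Algorithm for the master problem

The algorithm needs the oracle and a constant $K$ as in Lemma 2.1. It uses neither randomness nor knowledge of $\kappa$.

**Algorithm DBB** (dyadic branch-and-bound).

*Phase I.* Start with $t=0$ and the list $\{I\}$.

1° For each listed cube $Q$, discard $Q$ if $P\cap(Q\times\mathbb R)$ is empty. Otherwise compute $g_Q$ and find a point minimizing $z+g_Q(y)$ over this set to within $\varepsilon_t/2$. Let $\mu_Q$ be the value of $z+g_Q(y)$ at that point.

2° Let $\mu^*$ be the least $\mu_Q$, and make the corresponding point the incumbent. Retain the cubes with $\mu_Q\le\mu^*+2\varepsilon_t$.

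3° If an $\varepsilon$-optimal solution is wanted and $2\varepsilon_t\le\varepsilon$, return the incumbent. If an exact solution for a concave $g$ is wanted, let $W$ be the smallest box containing the retained cubes, and go to Phase II if all its sides are shorter than $4^{-L}$.

4° List the $2^k$ children of each retained cube, increase $t$ by one, and return to 1°.

*Phase II.* In each side of $W$, find by continued fractions the fraction with denominator at most $2^L$. Let $y^*$ be the resulting vector. Minimize $z$ over $P$ subject to $y=y^*$, and return the solution. □

For (PT), the last step is an ordinary transportation problem.

**LEMMA 4.1.** *Let $g\in C^r(I)$. At each level $t$:*

(i) *every cube with $F_Q=F^*$ is retained;*

(ii) *every retained cube satisfies $F_Q\le F^*+4\varepsilon_t$;*

(iii) *the incumbent has objective value at most $F^*+2\varepsilon_t$.*

*If $g$ is concave and Phase II is reached, its output is globally optimal.*

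*Proof.* Lemma 2.1 gives $|\mu_Q-F_Q|\le\varepsilon_t$. If $F_Q=F^*$, the same holds for the parent of $Q$, so $Q$ is listed by induction. Hence $|\mu^*-F^*|\le\varepsilon_t$, and such a cube has $\mu_Q\le F^*+\varepsilon_t\le\mu^*+2\varepsilon_t$. This proves (i).

A retained cube has $F_Q\le\mu^*+3\varepsilon_t$, and the incumbent has value at most $\mu^*+\varepsilon_t/2$. This proves (ii) and (iii).

If $g$ is concave, some vertex of $P$ is optimal, and its $y$-part lies in $W$ by (i). Distinct fractions with denominators at most $2^L$ differ by at least $4^{-L}$. By (A1), Phase II therefore recovers this $y$-part. □

### 4.2. Running time

**LEMMA 4.2.** *If $g$ is $\kappa$-regular, the number of cubes listed up to level $T$ is*

$$
O\big(\kappa\,(K/\sigma)^{k/r}\,(L+T)\,(T+1)^{1+\alpha k/r}\big). \tag{4.1}
$$

*If $g$ is also concave, the exact version reaches Phase II at a level $T=O(\kappa L+\log(K/\sigma))$.*

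*Proof.* Fix $t$, and let $\tau$ be the least integer with $2^{r\tau}\ge4K(t+1)^\alpha/\sigma$. Then $\tau\ge1$ and

$$
2^{k\tau}=O\big((K/\sigma)^{k/r}(t+1)^{\alpha k/r}\big).
$$

If $\tau>t$, level $t$ has at most $2^{k\tau}$ cubes altogether. Otherwise

$$
\eta_{t-\tau}\ge\sigma(t+1)^{-\alpha}2^{r\tau}2^{-rt}\ge4\varepsilon_t .
$$

By Lemma 4.1(ii), the ancestor on level $t-\tau$ of a retained cube is then among the cubes counted in (R1). In either case, at most $\kappa(L+t)2^{k\tau}$ cubes of level $t$ are retained. Multiplying by $2^k$ and summing over $t$ proves (4.1).

Now let $g$ be concave, and let $(y^*,z^*)$ be an optimal vertex. Write any $(y,z)\in P$ as a convex combination of vertices. Let $\lambda$ be the total weight of those whose $y$-part differs from $y^*$. Concavity and (R2) give

$$
z+g(y)\ge F^*+\lambda\sigma2^{-\kappa L},
\qquad\text{while}\qquad \|y-y^*\|_\infty\le\lambda .
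$$

By Lemma 4.1(ii), every retained cube therefore lies within distance $4\varepsilon_t2^{\kappa L}/\sigma+2^{-t}$ of $y^*$. This is less than $4^{-L}/2$ for some $t=O(\kappa L+\log(K/\sigma))$. □

**THEOREM 4.3.** *Fix $k$ and a class of rank $k$, for example (PT) with $k$ factories. For almost every $g\in C^2(I)$, algorithm DBB has the following properties on every instance.*

(a) *It finds a feasible solution of value at most $F^*+\varepsilon$ in time polynomial in $L$ and $\log(1/\varepsilon)$.*

(b) *If $g$ is concave, it finds a globally optimal solution in time polynomial in $L$, using $O(L^{2+3k/2})$ linear subproblems and evaluations of $g$.*

*The constant factors depend on $g$, but the exponents do not.*

*Proof.* Take $r=2$, $\sigma=1$ and $\alpha=3$. By Corollary 3.4, almost every $g$ is $\kappa$-regular for some $\kappa$. Each $g_Q$ is affine, so by (A2) step 1° takes time polynomial in $L$ and $t$ per cube. Correctness follows from Lemma 4.1. Apply Lemma 4.2 with $T=O(1+\log(K/\varepsilon))$ for (a) and $T=O(L)$ for (b). □

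For $r\ge3$ the number of cubes remains polynomial, but the subproblems become nonlinear.

**THEOREM 4.4.** *Fix $r\ge3$ and a class of rank $k$. For almost every concave $g\in C^r(I)$, all instances can be solved exactly in polynomial time with oracles for $g$ and for an NP-complete problem.*

*Proof.* The preceding proof applies once step 1° is implemented. Divide $Q$ into dyadic cubes on each of which $g_Q$ varies by at most $\varepsilon_t/4$. Their indices can be taken of polynomial length.

Assign to each of them the least feasible $z$ over it, plus the value of $g_Q$ at its lowest corner. By (A2), this number is computable in polynomial time. Binary search with the NP oracle finds a cube for which it is smallest. The feasible point of least $z$ over that cube solves the subproblem to within $\varepsilon_t/2$. □

**REMARKS.** 1) Proposition 3.3 and Lemma 4.2 give a quantitative form of Theorem 4.3. Start from any $g_0\in C^2(I)$ and draw one perturbation, of expected norm $O(\sigma)$. With probability at least $1-2^{-d}$, the bounds for *all* instances have constants polynomial in $d$, $1+\|g\|$ and $1/\sigma$. If the Hessian of $g_0$ is negative definite on $I$, the probability that $g$ is concave tends to one as $\sigma\to0$.

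2) By the equivalence of optimization and separation [10], (A2) also holds for rational affine images of 0-1 polytopes over which linear optimization is polynomial. The preimage of an optimal vertex of $P$ is a face, and a vertex of that face can be found in polynomial time. Theorem 4.3(b) thus covers fixed-rank concave minimization over matchings, matroid intersections and paths in acyclic graphs, with weights written in binary.

## 5. Minimum Concave-Cost Flows with Smoother Costs

We now show that Theorem 4.3 depends both on the space $C^2$ and on the meaning of "almost every". The two-factory problem suffices for this.

### 5.1. Networks that follow a parabola

The *cost curve* of a capacitated network assigns to $u$ the least cost of a source-to-sink flow of value $u$. Connecting networks in series adds their cost curves. Connecting them in parallel merges their lists of marginal costs.

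Write $j=\sum_i\beta_i(j)2^{i-1}$ in binary. The next lemma is a variant of the counting gadget of [6, 21].

**LEMMA 5.1.** *Let $w_1,\dots,w_q$ be nonnegative rationals with $w_i\ge w_1+\dots+w_{i-1}$ for all $i$. There is a network with $4q+1$ arcs whose cost curve has domain $[0,2^q]$, vanishes at $0$, and has slope $\sum_iw_i\beta_i(j)$ on $[j,j+1]$.*

*Proof.* For $q=0$, take one arc of capacity $1$ and cost $0$. Suppose the network for $q-1$ has source $s'$, sink $t'$ and curve $\psi$. Put $H=2^{q-1}$, $S=\sum_{i<q}w_i$ and $c=(S+w_q)/2$.

Add a source $s$, a sink $t$ and four arcs of capacity $H$. The arcs $(s,s')$ and $(t',t)$ cost $0$, and the arcs $(s,t')$ and $(s',t)$ cost $c$.

If a flow of value $u$ sends $v$ units through the old network, the first pair carries $u+v$ units in total and the second pair $u-v$. Hence $0\le v\le\min\{u,2H-u\}$. Every such $v$ is attained by splitting each total equally.

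The cost $c(u-v)+\psi(v)$ is nonincreasing in $v$, because the slopes of $\psi$ are at most $S\le c$. The new curve therefore equals $\psi(u)$ for $u\le H$, and $2c(u-H)+\psi(2H-u)$ for $u\ge H$. The first $q-1$ digits of $j$ and $H-1-j$ are complementary. So the slope on $[H+j,H+j+1]$ is

$$
2c-\Big(S-\sum_{i<q}w_i\beta_i(j)\Big)=w_q+\sum_{i<q}w_i\beta_i(j). \qquad\square
$$

Take a graph with vertices $1,\dots,q$ and edge set $E\neq\emptyset$. The digits of $j\in\{0,\dots,2^q-1\}$ define a cut, whose size we denote by $\operatorname{cut}(j)$. Put $D=2^{q+1}$.

For an edge $e=\{a,b\}$, start from the weights $w_i=2^{i-1}$, add $1/4$ to $w_a$ and subtract $1/4$ from $w_b$. Form a second weight vector with the signs reversed. Both vectors satisfy Lemma 5.1. As in [6], connect the two networks in parallel.

With $\chi_e(j)=|\beta_a(j)-\beta_b(j)|$, the marginal costs are $j\pm\chi_e(j)/4$. The resulting curve therefore satisfies

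$$
\psi_e(2j)=j^2-j,\qquad \psi_e(2j+1)=j^2-\chi_e(j)/4 .
$$

The $q+1$ weights $1,1,2,\dots,2^{q-1}$ give one more curve, with

$$
\psi_0(2j)=j^2,\qquad\psi_0(2j+1)=j^2+j .
$$

Scaling costs and connecting in series, we obtain a network with $O(q^3)$ arcs and curve $\Psi=\psi_0+|E|^{-1}\sum_e\psi_e$ on $[0,D]$. The difference

$$
\Delta(u)=\Psi(u)-u(u-1)/2
$$

is $0$ at even integers and $-\operatorname{cut}(j)/(4|E|)$ at $2j+1$. It is concave between consecutive integers. Writing $M$ for the size of a maximum cut, we conclude that

$$
\min_{0\le u\le D}\Delta(u)=-\frac{M}{4|E|}. \tag{5.1}
$$

The following conversion is the classical one, also used in [16, Section 5].

**LEMMA 5.2.** *Let a network have cost curve $\Psi$ on $[0,D]$ and no arc entering its source. Let $y_0\ge0$, $\rho>0$, $\Gamma>0$ and $\lambda$ be rational, with $y_0+\rho D\le1$. In polynomial time we can construct a two-factory instance whose feasible first outputs are $y_0+\rho u$, $0\le u\le D$, with least transportation cost $\Gamma\Psi(u)+\lambda u$.*

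*Proof.* Append to the sink an arc of capacity $D$ and cost $\lambda/\Gamma$. Multiply all capacities by $\rho$ and all costs by $\Gamma/\rho$.

Replace each arc by a terminal whose demand is its capacity. This terminal can be served by the tail of the arc at the arc's cost, or by its head at no cost. Each inner node becomes a warehouse whose stock is the total capacity of its entering arcs. Its supply equation is then flow conservation, with the shipments from tails as arc flows.

The source and the new sink become factories 1 and 2, each of capacity $1$. Finally, add a terminal of demand $y_0$, served only by factory 1 and at no cost. □

### 5.2. Hardness

Let $g\in C^2[0,1]$ be concave and not affine. Fix a rational $y_0\in(0,1)$ with $g''(y_0)=-\gamma<0$, and put

$$
\omega(\delta)=\max_{0\le y-y_0\le\delta}|g''(y)-g''(y_0)| .
$$

**THEOREM 5.3.** *The following holds for all sufficiently large $q$. Given a graph on $q$ vertices and an integer $\ell\ge q$ with $\omega(2^{-\ell})\le2^{-4q}$, the size of a maximum cut can be computed from an optimal solution of one two-factory instance with cost $g$. The reduction takes time polynomial in $q$ and $\ell$, and makes three oracle calls.*

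*Proof.* We may assume that the graph has an edge. Put

$$
\delta=2^{-\ell},\qquad \rho=\delta/D,\qquad \theta=2^{-4q}\delta^2=4^{1-q}\rho^2 .
$$

On $[0,D]$, the function $G(u)=g(y_0+\rho u)$ differs from its quadratic Taylor polynomial at $0$ by at most $\theta/2$. Evaluate $G$ at $0$, $D/2$ and $D$ to accuracy $\theta/2$, and let $A+Bu-\Gamma u^2/2$ interpolate the answers.

The answers are within $\theta$ of the Taylor polynomial, and interpolation at these three points has norm $5/4$. Therefore

$$
|G(u)-(A+Bu-\Gamma u^2/2)|\le2\theta,\qquad 0\le u\le D .
$$

Taking second differences gives $|\Gamma-\gamma\rho^2|\le16\theta/D^2$. For large $q$ we thus have $\Gamma\ge\gamma\rho^2/2$ and

$$
\frac{4\theta}{\Gamma}\le\frac{8\cdot4^{1-q}}{\gamma}<\frac1{4|E|}.
$$

Apply Lemma 5.2 to the network of Section 5.1, with $\lambda=\Gamma/2-B$. The least total cost at output $y_0+\rho u$ is within $2\theta$ of $A+\Gamma\Delta(u)$. An optimal $u^*$ consequently satisfies $\Delta(u^*)<\min\Delta+1/(4|E|)$. By (5.1), $M=\lceil-4|E|\Delta(u^*)\rceil$. □

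**COROLLARY 5.4.** *Let $g\in C^2[0,1]$ be concave and not affine.*

(a) *If $g''$ is Hölder continuous, in particular if $g\in C^3[0,1]$, then the two-factory problem with cost $g$ is NP-hard under reductions that use the oracle for $g$.*

(b) *Suppose $\omega(\delta)=O(\log^{-s}(1/\delta))$ for every $s$. Then a polynomial algorithm for this problem would solve maximum cut in time $O(2^{\varepsilon q})$ for every $\varepsilon>0$, given the oracle for $g$.*

*Proof.* For (a), take $\ell=O(q)$ and recall that maximum cut is NP-hard [8]. For (b), any $\varepsilon'>0$ makes $\ell=\lceil2^{\varepsilon'q}\rceil$ admissible for large $q$. The total time is $2^{O(\varepsilon'q)}$, where the constant in the exponent does not depend on $\varepsilon'$. □

If $g$ is computable in polynomial time, the oracle can be dropped. Then (a) is ordinary NP-hardness, and the conclusion of (b) contradicts the exponential time hypothesis [13].

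Part (b) matches the construction of Section 3. Take a polynomial $g_0$ with $g_0''<0$, a small $\sigma$, and $\alpha=s+2$. Lemmas 3.1 and 4.2 and Proposition 3.3 then give easy concave costs with $\omega(\delta)=O(\log^{-s}(1/\delta))$ for any one prescribed positive integer $s$.

Finally, measure cannot be replaced by Baire category. This requires no complexity assumption.

**PROPOSITION 5.5.** *In the open set $U=\{g\in C^2[0,1]\mid g''<0\}$, the costs for which the two-factory problem has a deterministic exact polynomial algorithm form a meagre set.*

*Proof.* Fix an algorithm and a polynomial time bound; there are countably many such pairs. It suffices to show that each nonempty open $V\subset U$ has a nonempty open subset on which the pair fails.

The set $V$ contains a function $g_1$ that is a rational quadratic on some rational interval $[y_0,y_0+\delta]$. To obtain it, blend a member of $V$ with its quadratic Taylor polynomial on a small interval, and then add a small quadratic.

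Use Lemma 5.1 with $w_i=2^{i-1}$. Its curve equals $u(u-1)/2$ at the integers. With $\rho=\delta2^{-q}$, Lemma 5.2 gives an instance of length polynomial in $q$ in which all the outputs $y_0+\rho j$, $0\le j\le2^q$, are optimal for $g_1$.

Run the algorithm up to its time bound, answering each call to within half the permitted error. For large $q$, one of these outputs has a neighbourhood of radius $\rho/3$ that contains no queried point and no returned point. Subtract a small bump, supported there and positive at its centre, to obtain $g_2\in V$.

The same answers are admissible for every $g$ sufficiently close to $g_2$. For all such $g$, the run fails to return an optimal solution in time. □

## 6. Concluding Remarks

For the two-factory problem, the complexity of a typical concave cost is determined in every space $C^r[0,1]$ with $r\ge2$, given an oracle for the cost. It is polynomial for $r=2$ by Theorem 4.3, and polynomially equivalent to an NP-complete problem for $r\ge3$ by Theorem 4.4 and Corollary 5.4. For instance, the cost $100\sqrt y$ on $[100,200]$, used in the numerical example of [16], gives an NP-hard problem with rational data. Almost every $C^2$ cost near it gives a polynomial one.

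Corollary 5.4 also separates Theorem 4.3 from the usual smoothed analyses. Adding a small random linear or polynomial term to $100\sqrt y$ leaves the problem NP-hard once the instance may be chosen afterwards.

Our result has three limitations. The exponent grows linearly with the number of factories. The algorithm is not strongly polynomial; indeed, Theorem 5.3 embeds maximum cut in networks of size $O(q^3)$ for every non-affine concave $C^2$ cost, provided the numbers may be long enough. Lastly, the easy costs are obtained by a probabilistic argument. We do not know whether some cost with $g''<0$ is both easy and computable in polynomial time.

## References

1. Beier, R. and B. Vöcking, "Typical properties of winners and losers in discrete optimization", *SIAM Journal on Computing* **35** (2006), 855–881.
2. Bennett, C.H. and J. Gill, "Relative to a random oracle $A$, $\mathrm P^A\ne\mathrm{NP}^A\ne\text{co-NP}^A$ with probability 1", *SIAM Journal on Computing* **10** (1981), 96–113.
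3. Brunsch, T., K. Cornelissen, B. Manthey, H. Röglin and C. Rösner, "Smoothed analysis of the successive shortest path algorithm", *SIAM Journal on Computing* **44** (2015); arXiv:1501.05493.
4. Christensen, J.P.R., "On sets of Haar measure zero in abelian Polish groups", *Israel Journal of Mathematics* **13** (1972), 255–260.
5. Del Pia, A., "Subdeterminants and concave integer quadratic programming", *SIAM Journal on Optimization* **29** (2019); arXiv:1810.02763.
6. Disser, Y. and M. Skutella, "The simplex algorithm is NP-mighty", *ACM Transactions on Algorithms* **15** (2019); arXiv:1311.5935.
7. Du, K. and R.B. Kearfott, "The cluster problem in multivariate global optimization", *Journal of Global Optimization* **5** (1994), 253–265.
8. Garey, M.R., D.S. Johnson and L. Stockmeyer, "Some simplified NP-complete graph problems", *Theoretical Computer Science* **1** (1976), 237–267.
9. Goyal, V. and R. Ravi, "An FPTAS for minimizing a class of low-rank quasi-concave functions over a convex set", *Operations Research Letters* **41** (2013), 191–196.
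10. Grötschel, M., L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer-Verlag, Berlin (1988).
11. Horst, R. and H. Tuy, *Global Optimization: Deterministic Approaches*, Springer-Verlag, Berlin (1990).
12. Hunt, B.R., T. Sauer and J.A. Yorke, "Prevalence: a translation-invariant 'almost every' on infinite-dimensional spaces", *Bulletin of the American Mathematical Society* **27** (1992), 217–238.
13. Impagliazzo, R., R. Paturi and F. Zane, "Which problems have strongly exponential complexity?", *Journal of Computer and System Sciences* **63** (2001), 512–530.
14. Kelner, J.A. and E. Nikolova, "On the hardness and smoothed complexity of quasi-concave minimization", *48th IEEE Symposium on Foundations of Computer Science* (2007), 472–482.
15. Klinz, B. and H. Tuy, "Minimum concave-cost network flow problems with a single nonlinear arc cost", in D.-Z. Du and P.M. Pardalos (eds.), *Network Optimization Problems*, World Scientific, Singapore (1993), 125–143.
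16. Kuno, T. and T. Utsunomiya, "A pseudo-polynomial primal-dual algorithm for globally solving a production-transportation problem", *Journal of Global Optimization* **11** (1997), 163–180.
17. Miller, G.L., R. Peng, A. Vladu and S.C. Xu, "Improved parallel algorithms for spanners and hopsets", *27th ACM Symposium on Parallelism in Algorithms and Architectures* (2015), 192–201.
18. Pardalos, P.M. and S.A. Vavasis, "Quadratic programming with one negative eigenvalue is NP-hard", *Journal of Global Optimization* **1** (1991), 15–22.
19. Tuy, H., S. Ghannadan, A. Migdalas and P. Värbrand, "A strongly polynomial algorithm for a concave production-transportation problem with a fixed number of nonlinear variables", *Mathematical Programming* **72** (1996), 229–258.
20. Vavasis, S.A., "Approximation algorithms for indefinite quadratic programming", *Mathematical Programming* **57** (1992), 279–311.
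21. Zadeh, N., "A bad network problem for the simplex method and other minimum cost flow algorithms", *Mathematical Programming* **5** (1973), 255–266.
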